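# How Often Must a Shared Subspace Be Refreshed? A Sharp Threshold for Compressed Muon in a Gaussian Drift Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Muon can save communication by projecting onto bases that the server refreshes every $T$ iterations. Existing analyses bound the cost of particular methods and leave open which periods are feasible at all. We settle this question in a Gaussian model. The true $m\times n$ gradient has fixed rank and bounded aspect ratio, and its factors drift with one-step correlation $\rho$, independently of the iterates. A fixed number $N$ of workers observe it in independent noise with signal-to-noise ratio $\gamma$. With $\lambda=\rho^2$, we prove a sharp threshold at

$$\gamma_T=\frac{1-\lambda}{(1+\lambda)N_T},\qquad N_T=\min_{\lambda<w\le1}\frac{(1-\lambda)^2\,\bigl(1+(N-1)w^T\bigr)}{(1-\lambda w)(1-\lambda/w)}.$$

Above the threshold, an exactly initialized shared-subspace method keeps a constant fraction of the exact Muon descent for exponentially many iterations, using $\mathcal O(m+n)$ bits per iteration. Below it, the long-run descent fraction of every protocol with $o(mn)$ bits per iteration tends to zero, whatever its compressor, memory, or local computation. Thus $N$ workers with period $T$ have the threshold of a single worker whose batch is $N_T$ times larger. Without server feedback, additional workers do not lower the threshold.

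## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024). There are two main ways to compress this computation across workers. In EF21-Muon, each worker compresses its own momentum differences, for example by sending their leading singular vectors (Gruntkowska et al., 2026). In AdaSC-Muon, the server selects bases from aggregated information and the workers reuse them for $T$ iterations (Anonymous, 2027). The second design aims to remove the dependence of communication on the full matrix size.

The analysis of AdaSC-Muon does not determine when this aim can be met. Its evaluated configuration sends a dense quantized correction at every refresh, so the average cost remains proportional to $mn$. Its comparison with EF21-Muon is between two upper bounds, and $T$ appears only in lower-order terms of its convergence rate. Three questions remain. When can the dense corrections be dropped? Do shared bases achieve something that no local compressor can? How stale may the bases become?

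These questions concern a gradient whose singular directions move. With a fixed gradient, a worker eventually collects enough samples to find the directions alone. With drift, old information loses value, and the workers must combine their observations quickly enough to keep up.

**Our approach.** We study a low-rank gradient with autoregressive Gaussian factors, observed in Gaussian noise. We follow information about the factors as it passes through the workers' stored gradients. A pass through another gradient of the same worker takes no time, but a pass to a different worker must wait for a refresh. This defines a branching random walk on the time axis. We prove that compression is possible if the front of this walk moves faster than the present, and impossible if it moves more slowly. Within this model, and with all parameters other than the dimensions fixed, we obtain the following results.

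- For $\gamma>\gamma_T$, a method that replays stored gradients against shared blocks keeps a constant fraction of the Muon descent for $e^{cn}$ iterations. After exact initialization, it uses $\mathcal O(m+n)$ bits per iteration (Theorem 1).
- For $\gamma<\gamma_T$, every protocol needs $\Omega(mn)$ bits per iteration to maintain any fixed positive fraction. The bound is nonasymptotic and uniform in time (Theorem 2).
- Without feedback, the threshold is that of one worker. Below that threshold, the longest feasible period grows logarithmically in $N$, with an explicit constant (Corollary 1).
- For $T=1$, we also find the exact threshold for workers that discard old gradients. As the drift becomes slow, they need twice the batch size (Proposition 1).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Compression and shared subspaces.** PowerSGD (Vogels et al., 2019), Dion (Ahn et al., 2025), TSR-Adam (Dang et al., 2026), and LoRDO (Jovanović et al., 2026) use common low-rank projections. Gruntkowska et al. (2026) and Qian et al. (2026) analyze Muon-type methods with general compressors. Liu (2026) gives a deterministic example in which local leading subspaces stall and a shared subspace succeeds. These results concern specific update rules, whereas our lower bound covers all protocols in the model.

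**Distributed estimation of a fixed signal.** A low-rank signal becomes visible in the spectrum of a noisy matrix at a sharp threshold (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). One-round aggregation of local eigenspaces works for strong signals (Fan et al., 2019), and further rounds help for weaker ones (arXiv:2503.03123). Simchowitz et al. (2018) prove lower bounds for matrix-vector queries. Kacham & Woodruff (2023) prove that $k$ linear measurements per round require $\Omega(\log(n^2/k)/\log\log n)$ rounds. Dudeja & Hsu (2024) bound total communication for tensor PCA. In all these works the signal is fixed.

**Drifting signals.** Subspace tracking is usually studied on one machine (Balzano et al., 2010). The factor $(1-\rho^2)/(1+\rho^2)$ in our threshold also occurs in the centralized threshold that Ghasemian et al. (2016) derived for dynamic community detection. We know of no earlier sharp threshold that combines drift, limited bandwidth, and periodic feedback.

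**Techniques.** Fisher information under communication constraints was developed by Barnes et al. (2020). We combine it with decorrelation by a weak Gaussian observation (Eldan, 2020) and with the reaction term of Thouless et al. (1977). The algorithm uses the correction and conditioning ideas of approximate message passing (Bayati & Montanari, 2011; Bolthausen, 2014). Our path count uses exponential tilting, as in the study of branching random walks with a barrier (Biggins et al., 1991).

### 2.2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The polar factor $\operatorname{polar}(M)$ maximizes $\langle M,O\rangle$ subject to $\|O\|_{\rm op}\le1$.

**Problem setup.** Let $n\le m\le\chi n$, and put $\theta^2=\gamma/\sqrt{mn}$ and $\lambda=\rho^2$, where $\gamma>0$ and $0<\rho<1$.

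**Assumption 1 (Drifting gradient).** *The gradient at iteration $t\ge0$ is $\theta U_tV_t^\top$, with $U_t\in\mathbb R^{m\times r}$ and $V_t\in\mathbb R^{n\times r}$. The entries of the factors are independent centered Gaussian processes with covariance $\rho^{|s-t|}$. They do not depend on the actions of the algorithm.*

**Assumption 2 (Stochastic gradients).** *At iteration $t\ge1$, worker $j$ observes $G_{j,t}=\theta U_tV_t^\top+Z_{j,t}$. The matrices $Z_{j,t}$ are standard Gaussian and are independent of each other and of the factors.*

The parameter $\gamma$ is proportional to the batch size of one worker.

**Protocols.** In a *$(T,B)$-protocol*, all parties know $U_0,V_0$. This corresponds to the exact initialization in AdaSC-Muon. Workers may send messages at every iteration, with prescribed lengths totaling at most $TB$ bits per worker in each period of $T$ iterations. After iterations $T,2T,\dots$, the server broadcasts everything it has received, at no cost. A message can be any randomized function of the sender's gradients so far and the information already broadcast.

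At iteration $t$, the server uses all messages received to choose $O_t$ with $\|O_t\|_{\rm op}\le1$, and steps along $-O_t$. Its *descent fraction* is

$$D_t=\frac{\langle U_tV_t^\top,O_t\rangle}{r\sqrt{mn}}.$$

For fixed $r$, the polar factor of the true gradient has $D_t\to1$ in probability.

AdaSC-Muon is a protocol with period $T$, and EF21-Muon is a protocol without feedback. In both methods, workers use the iterate only to evaluate gradients. A method that extracts further information from every iterate is covered by $T=1$.

**The threshold.** For $\lambda<w<1/\lambda$, define

$$A(w)=\sum_{k\in\mathbb Z}\lambda^{|k|}w^k=\frac{1-\lambda^2}{(1-\lambda w)(1-\lambda/w)},\qquad \phi(w)=A(w)\bigl(1+(N-1)w^T\bigr).$$

The quantities in the abstract are

$$\frac1{\gamma_T}=\min_{\lambda<w\le1}\phi(w),\qquad N_T=\frac1{\gamma_TA(1)}. \tag{1}$$

## 3 Shared-Subspace Muon with Replay

### 3.1 Algorithm Description

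The method runs in epochs of $K=JT$ iterations, with time counted from the start of the epoch. All parties begin with a block $Q\in\mathbb R^{n\times r}$ that is correlated with $V_0$. They pass it through stored gradients to obtain a block correlated with $V_K$.

A *letter* $e=(j,t)$ names the gradient $G_e=G_{j,t}$. A word $\pi=e_1\cdots e_\ell$, with $e_a=(j_a,t_a)$, is *admissible* if there are periods $1\le i_1\le\dots\le i_\ell\le J$ such that

$$1\le t_a\le i_aT,\qquad i_{a+1}>i_a\ \text{ whenever } j_{a+1}\ne j_a.$$

The times $t_a$ need not increase. Let $\pi_a$ be the prefix of length $a$, and let $d_a$ equal $m$ for odd $a$ and $n$ for even $a$. Starting from $Q_{\pi_0}=Q$, define

$$\sqrt{d_a}\,Q_{\pi_a}=G_{e_a}Q_{\pi_{a-1}}-\mathbf 1\{a\ge2,\ e_a=e_{a-1}\}\sqrt{d_{a-1}}\,Q_{\pi_{a-2}}, \tag{2}$$

where $G_{e_a}$ is transposed for even $a$. Worker $j_a$ can evaluate (2) at iteration $i_aT$, because each input is either its own or has already been broadcast. The weight of the word is

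$$\Gamma_\pi=\gamma^{\ell/2}\rho^{\,t_1+\sum_{a<\ell}|t_{a+1}-t_a|+(K-t_\ell)}. \tag{3}$$

> **Algorithm 1: Replay Muon**
>
> **Input:** a set $\Pi$ of admissible words of a common even length, with $\Gamma^2:=\sum_{\pi\in\Pi}\Gamma_\pi^2\ge36$. Initialize $Q=V_0/\sqrt n$.
>
> In each epoch:
>
> 1. Let $Q_R$ be an orthonormal basis for the range of $Q$.
> 2. At every iteration, workers send $G_{j,t}Q_R$. The server sets $O_t=\operatorname{polar}\bigl(\frac1N\sum_jG_{j,t}Q_R\bigr)Q_R^\top$.
> 3. For each $\pi\in\Pi$ and each $a$, worker $j_a$ computes and sends $Q_{\pi_a}$ at iteration $i_aT$.
> 4. Worker 1 also sends $Q'=G_{1,1}Q/\sqrt m$. Put $H=(Q'^\top Q'-Q^\top Q)/(\theta^2n\lambda)$.
> 5. After the last broadcast, replace $Q$ by $\bigl(\Gamma^{-2}\sum_\pi\Gamma_\pi Q_\pi\bigr)H^{-1/2}$.
>
> Messages are rounded to a fixed precision, as specified in Appendix A. If an operation is undefined or a message overflows, the method outputs zero from then on.

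### 3.2 Convergence Analysis

**Theorem 1 (Tracking above the threshold).** *Suppose Assumptions 1–2 hold and $\gamma>\gamma_T$. There are constants $C,c>0$, an epoch length, and a set $\Pi$, all depending only on $\gamma,\rho,N,T,r,\chi$, with the following property. For all sufficiently large $n$, Algorithm 1 is a $(T,C(m+n))$-protocol and*

$$\mathbb P\bigl(D_t\ge c\ \text{ for all } 1\le t\le e^{cn}\bigr)\ge1-e^{-cn}.$$

**Discussion.** No dense message is sent. Each worker stores a number of gradients that does not depend on the dimension. The theorem locates the threshold and does not optimize the constants, which in our construction deteriorate rapidly as $\gamma\downarrow\gamma_T$.

**Proof sketch.** The subtraction in (2) makes the noise contributions of different words nearly orthogonal. Along a word $\pi$, the overlap with the current factor is multiplied by $\Gamma_\pi$. Step 5 therefore preserves the overlap and divides the inherited noise by $\Gamma$. A change of measure shows that admissible words of length $\ell$ can have total squared weight $(\gamma/\gamma_T)^{\ell}e^{-\mathcal O(\sqrt\ell)}$. The matrix $H$ prevents small errors from accumulating across epochs. Appendix A gives the proof.

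### 3.3 Communication Complexity

**Theorem 2 (Lower bound for all protocols).** *Suppose Assumptions 1–2 hold and $\gamma<\gamma_T$. There are constants $C,c>0$, depending only on $\gamma,\rho,N,T,\chi$, such that every $(T,B)$-protocol satisfies, for every rank $r$ and every $t\ge1$,*

$$\mathbb ED_t\le Ce^{-ct}+C\left(\frac{B+n}{n^2}\right)^{c}. \tag{4}$$

Maintaining any fixed positive descent fraction thus requires $B=\Omega(mn)$ for large $n$. At that cost a positive fraction is available for every $\gamma$ and fixed $r$. Indeed, the matrix of entrywise signs of $G_{1,t}$ has, with high probability, spectral norm $\mathcal O(\sqrt n)$ and inner product of order $\theta rmn$ with $U_tV_t^\top$.

**Proof sketch.** For each time $t$, we measure the Fisher information about the factors at time $t$ that is contained in a worker's messages. The score of a full gradient matrix splits into two parts. The first is governed by the worker's current estimate of the opposite factor. The second is nearly invisible to any transcript with $o(n^2)$ bits. This yields linear inequalities with kernel $\gamma\lambda^{|s-t|}$, in which other workers contribute with a delay of one period. Testing against $w^t$ produces $\phi(w)$. Appendix B gives the proof.

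**Corollary 1 (The value of feedback).** *Under Assumptions 1–2, the following hold.*

*(a) The effective number of workers $N_T$ is nonincreasing in $T$, tends to $1$, and satisfies*
$$1+(N-1)\rho^{2T}\le N_T\le\min\Bigl\{N,\ \tfrac43\bigl(1+(N-1)\rho^T\bigr)\Bigr\}.$$

*(b) For protocols without feedback, the threshold in the sense of Theorems 1–2 is $(1-\lambda)/(1+\lambda)$ for every fixed $N$.*

*(c) Fix $\rho$ and $\gamma<(1-\lambda)/(1+\lambda)$, and let $w_0\in(\lambda,1)$ solve $\gamma A(w_0)=1$. As $N\to\infty$, the largest $T$ with $\gamma>\gamma_T$ is $(1+o(1))\log N/\log(1/w_0)$.*

*(d) If $N$ is fixed, $\lambda\to1$, and $T\log(1/\lambda)\to x<\infty$, then*
$$N_T\to\min_{0\le s<1}\frac{1+(N-1)e^{-sx}}{1-s^2}.$$

By (b), whenever $\gamma_T<\gamma<(1-\lambda)/(1+\lambda)$, feedback reduces the cost from quadratic to linear in the dimension. The quadratic bound applies to EF21-Muon with any compressor and momentum parameter.

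The limit in (d) is $N[1-(1-1/N)^2x^2/4+\mathcal O(x^4)]$ for small $x$, so mild staleness has only a second-order effect on the threshold. For four workers and $x=1,2,4$, the limit is approximately $3.54$, $2.78$, and $1.87$.

Reaching the threshold also requires memory. Call a worker *forgetful* if its message at iteration $t$ depends only on $G_{j,t}$, public information, and independent randomness.

**Proposition 1 (The value of memory).** *Under Assumptions 1–2, with $T=1$ and forgetful workers, Theorems 1–2 hold with $\gamma_T$ replaced by*
$$\gamma_{\rm f}=\frac{1-\lambda}{1+(N-1)\lambda}.$$
*Moreover, $\gamma_{\rm f}\ge(1+\lambda)\gamma_1$, and $\gamma_{\rm f}/\gamma_1\to2$ as $\lambda\to1$ with $N$ fixed.*

## 4 Conclusion

For a drifting Gaussian low-rank gradient, formula (1) separates the refresh periods that permit linear communication from those that force dense messages. It shows that server feedback and worker memory each lower the required batch size. The model assumes isotropic noise and drift that is independent of the iterates, so the results are not convergence guarantees for neural network training. We have not determined the behavior at $\gamma=\gamma_T$ or the optimal descent fraction above the threshold.

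# Appendix

## A Proof of Theorem 1

**Admissible words have large total weight.** The function $\phi$ diverges at both ends of $(\lambda,1/\lambda)$, and $\phi(1/w)\ge\phi(w)$ for $w\le1$. A minimizer $w$ in (1) is therefore a global minimizer, so $\phi'(w)=0$. Define a law on steps $(k,b)\in\mathbb Z\times\{0,1\}$ by

$$\mathbb P(k,b)=\lambda^{|k|}(N-1)^bw^{Tb-k}/\phi(w).$$

The variable $Tb-k$ has finite variance and mean $w\phi'(w)/\phi(w)=0$.

Draw $\ell-1$ independent steps. By Kolmogorov's inequality, with probability at least $1/2$ all partial sums of $Tb-k$ lie in $[-L,L]$, where $L=\lceil C\sqrt\ell\rceil$. Set

$$t_1=L+1,\quad i_1=2L+1,\quad t_{a+1}=t_a+k_a,\quad i_{a+1}=i_a+b_a.$$

On this event, $1\le t_a\le i_aT$ for every $a$, and $i_\ell T-t_\ell=\mathcal O(\sqrt\ell)$. The variable $i_\ell$ takes at most $\ell$ values. Hence, for some $J$, the event holds together with $i_\ell=J$ with probability at least $1/(2\ell)$.

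For each such step sequence, set $j_1=1$ and change the worker exactly when $b_a=1$. This gives $(N-1)^{\sum b_a}$ admissible words, and different sequences give different words. Let $\Pi$ consist of all of them. By (3),

$$\Gamma^2\ge e^{-\mathcal O(\sqrt\ell)}\,\frac{(\gamma\phi(w))^{\ell-1}}{2\ell}.$$

Since $\gamma\phi(w)=\gamma/\gamma_T>1$, we can fix an even $\ell$ with $\Gamma\ge6$.

**The invariant.** Put $\bar U_t=U_t/\sqrt m$, $\bar V_t=V_t/\sqrt n$, and $\Omega=\bar V_0^\top Q$. For a constant $M\ge2$ chosen below, we maintain at the start of each epoch that

$$\|Q\|_{\rm op}\le M,\qquad\text{all singular values of }\Omega\text{ lie in }[1/2,2]. \tag{A.1}$$

Write $X\approx X'$ if, for every $\epsilon>0$, the probability that (A.1) holds and $\|X-X'\|_{\rm op}>\epsilon$ is at most $C_\epsilon e^{-c_\epsilon n}$, uniformly over epochs. We first ignore rounding. The block $Q$ is independent of the noise and the factor innovations of the current epoch. Gaussian concentration gives

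$$\bar U_s^\top\bar U_t\approx\rho^{|s-t|}I\approx\bar V_s^\top\bar V_t,\qquad \bar V_t^\top Q\approx\rho^t\Omega. \tag{A.2}$$

Also, $\|Z_e\|_{\rm op}\le C\sqrt n$ except with exponentially small probability.

**Orthogonality of the noise.** Let $\mathcal W_\pi[P]$ be the result of (2) with $Z_e$ in place of $G_e$ and initial block $P$. We also allow initial blocks with $m$ rows, by exchanging the roles of $m$ and $n$.

**Lemma 1.** *Let $P,P'$ be blocks of bounded width and norm that are independent of the noise of the epoch. For words of length at most $\ell$, possibly empty,*
$$\mathcal W_\pi[P]^\top\mathcal W_{\pi'}[P']\approx\begin{cases}P^\top P',&\pi=\pi',\\0,&\pi\ne\pi',\end{cases}$$
*whenever the two results have the same ambient space.*

*Proof.* By linearity, it suffices to treat a bounded orthonormal family of initial vectors $p$. We construct exactly orthonormal vectors $p_\pi$ in order of increasing word length. Put $p_\emptyset=p$. To obtain $p_{\pi e}$, apply $Z_e$ or $Z_e^\top$ to $p_\pi$, remove the components along all previously constructed vectors, and normalize. Let $d(\pi)$ be the dimension of the space containing $p_\pi$, and let $\pi^-$ be $\pi$ without its last letter. We claim that

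$$\frac{Z_ep_\pi}{\sqrt{d(\pi e)}}\approx p_{\pi e}+\mathbf 1\{\pi\text{ ends in }e\}\sqrt{\frac{d(\pi)}{d(\pi e)}}\;p_{\pi^-}. \tag{A.3}$$

Suppose $p_\pi\in\mathbb R^n$; the other case is symmetric. This vector is orthogonal to every vector to which $Z_e$ has already been applied. Let $\mathcal Q$ be the set of constructed vectors to which $Z_e^\top$ has been applied. Conditioning a Gaussian matrix on these adaptive linear queries gives

$$Z_ep_\pi=g+\sum_{q\in\mathcal Q}q\,\langle Z_e^\top q,p_\pi\rangle,$$

where $g$ is a fresh standard Gaussian vector in $\mathcal Q^\perp$. Only boundedly many vectors have been constructed, so $g/\sqrt m\approx p_{\pi e}$.

By the earlier instances of (A.3), the normalized coefficient of $q$ is negligible unless $q=p_{\pi e}$, or $\pi$ ends in $e$ and $q=p_{\pi^-}$. The first vector has not yet been constructed. The second contributes the last term of (A.3). This proves the claim.

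Thus the vectors $p_\pi$ satisfy the recursion for $\mathcal W_\pi[p]$ approximately. The bound on $\|Z_e\|_{\rm op}$ gives $p_\pi\approx\mathcal W_\pi[p]$. ∎

**Propagation of the signal.** Recursion (2) is the noise recursion with an added source at each step. For odd $a$, the source is

$$E_a=\theta\sqrt n\,\bar U_{t_a}\bar V_{t_a}^\top Q_{\pi_{a-1}}.$$

For even $a$, it is $E_a=\theta\sqrt m\,\bar V_{t_a}\bar U_{t_a}^\top Q_{\pi_{a-1}}$. Linearity gives the exact identity

$$Q_{\pi_a}=\mathcal W_{\pi_a}[Q]+\sum_{b=1}^a\mathcal W_{e_{b+1}\cdots e_a}[E_b]. \tag{A.4}$$

Each source is a normalized factor multiplied on the right by a bounded $r\times r$ matrix, so Lemma 1 applies to it. Only $E_a$ in (A.4) has a nonnegligible overlap with a factor. Using (A.2) repeatedly, and $\theta\sqrt n\cdot\theta\sqrt m=\gamma$, we obtain

$$\bar V_K^\top Q_\pi\approx\Gamma_\pi\Omega.$$

The same induction bounds every $\|E_a\|_{\rm op}$ by a constant independent of $M$, up to an arbitrarily small error.

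Let $Q^+=\Gamma^{-2}\sum_\pi\Gamma_\pi Q_\pi$. By Lemma 1, the block $\Gamma^{-2}\sum_\pi\Gamma_\pi\mathcal W_\pi[Q]$ has Gram matrix approximately $Q^\top Q/\Gamma^2$. Consequently, outside an exponentially unlikely event,

$$\|Q^+\|_{\rm op}\le M/\Gamma+C_1,\qquad \bar V_K^\top Q^+\approx\Omega,$$

where $C_1\ge1$ does not depend on $M$. Applying (A.4) to the one-letter word $(1,1)$ gives $H\approx\Omega^\top\Omega$. Hence $\|H^{-1/2}\|_{\rm op}\le3$, and the new overlap $\bar V_K^\top Q^+H^{-1/2}$ is approximately orthogonal. With $M=6C_1$, the new block has norm at most $3(M/6+C_1)=M$. This restores (A.1).

**Descent.** By (A.1), the smallest singular value of $\bar V_0^\top Q_R$ is at least $1/(2M)$. The matrix $\Omega_t=\bar V_t^\top Q_R\approx\rho^t\bar V_0^\top Q_R$ therefore has singular values bounded above and away from zero for $t\le K$. For $P=(N\sqrt m)^{-1}\sum_jG_{j,t}Q_R$, we have

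$$\bar U_t^\top P\approx\theta\sqrt n\,\Omega_t,\qquad P^\top P\approx\theta^2n\,\Omega_t^\top\Omega_t+I/N.$$

It follows that

$$D_t\approx\frac{\theta\sqrt n}{r}\operatorname{tr}\Bigl[\Omega_t\bigl(\theta^2n\,\Omega_t^\top\Omega_t+I/N\bigr)^{-1/2}\Omega_t^\top\Bigr],$$

and the right side is bounded below by a positive constant.

**Rounding and the time horizon.** Normalize the messages of Step 2 by $\sqrt m$. An epoch then sends boundedly many blocks, each of bounded norm. A net of fixed spectral accuracy for such blocks has $e^{\mathcal O(m+n)}$ elements. On the events above, every operation is Lipschitz with a constant independent of $n$. A sufficiently fine fixed accuracy therefore preserves all the estimates.

The invariant holds initially with probability $1-Ce^{-c'n}$. The probability that any given epoch is the first to fail is at most $Ce^{-c'n}$. A union bound over $e^{cn}$ epochs, with $c$ small, completes the proof. ∎

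## B Proof of Theorem 2

**Reductions.** The fraction $D_t$ is an average over the $r$ pairs of columns. To bound one term, treat the paths of the other columns as public randomness. We may thus assume $r=1$, with factors $u_t,v_t$. We may also fix the randomness of the protocol.

Put $\varepsilon=(B+n)/n^2$ and $\delta=\varepsilon^{1/5}$. Since $\mathbb ED_t\le1$, we may assume that $\varepsilon$ is smaller than a suitable constant. We first consider a horizon $K$, and write $z_0=(u_0,v_0)$ and $z=(u_t,v_t)_{t=1}^K$. The notation $\mathcal O_K(a)$ means at most $CK^Ca$ in absolute value, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

We use a slightly more general setting, which also covers Proposition 1. There are at most $NK$ agents. From the outset, agent $l$ holds independent noisy observations $G_l=(G_{l,s})_{s\in\mathcal T_l}$, where $\mathcal T_l\subseteq\{1,\dots,K\}$. A transcript $\tau$ has at most $NKB$ bits. Each message is a function of $z_0$, the sender's data, and earlier messages in $\tau$. Given $z_0$, the data that produce a particular transcript form a product set $\prod_l\mathcal S_l$.

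**Smoothing.** Fix $\eta\in(0,1)$ such that $\gamma'=\gamma/(1-\eta)$ is still below the threshold. Write

$$G_l=\sqrt{1-\eta}\,G_l'+\sqrt\eta\,W_l,$$

where $G_l'$ follows the model with parameter $\gamma'$ and $W_l$ is independent standard Gaussian noise. We now drop the primes. Given $z_0$ and the new data, a transcript has probability $\prod_lf_l(G_l)$, where

$$f_l(G_l)=\mathbb P_W\bigl(\sqrt{1-\eta}\,G_l+\sqrt\eta\,W_l\in\mathcal S_l\bigr).$$

Given $(z_0,z)$, it has probability $\prod_lg_l(z)$, where $g_l$ is the average of $f_l$ over the noise $Z_l$. For transcripts of positive probability, these functions are smooth and positive.

All variables used below are polynomials in Gaussian variables and in conditional expectations of such polynomials. They have finite moments of every order, which justifies the integrations by parts.

**Scores.** Put $Y_{l,s}=\theta Z_{l,s}v_s$ for $s\in\mathcal T_l$, and $Y_{l,s}=0$ otherwise. Then

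$$S_{l,s}:=\nabla_{u_s}\log g_l(z)=\mathbb E[Y_{l,s}\mid z_0,z,\tau].$$

These scores have mean zero given $(z_0,z)$. The agents' data are conditionally independent given $(z_0,z,\tau)$, so for $l\ne j$,

$$\mathbb E\langle Y_{j,s},S_{l,k}\rangle=\mathbb E\langle S_{j,s},S_{l,k}\rangle=\mathbb E\langle Y_{j,s},Y_{l,k}\rangle=0. \tag{B.1}$$

Given $z_0$, the path $u_t$ has mean $\rho^tu_0$ and temporal covariance

$$\Sigma_{ts}=\rho^{|t-s|}-\rho^{t+s},\qquad \Sigma_{ts}^2\le\lambda^{|t-s|}.$$

For a sequence $X_s$, write $X^{(t)}=\sum_s\Sigma_{ts}X_s$. Define $I_l^u(t)=\|S_l^{(t)}\|_2^2/m$. Define $I_l^v(t)$ symmetrically, with normalization $n$, and put

$$I_l=\sqrt{m/n}\,I_l^u+I_l^v.$$

The derivative of the log posterior density in the direction $\sum_s\Sigma_{ts}\nabla_{u_s}$ is $-u_t+\rho^tu_0+\sum_lS_l^{(t)}$. For an output $O_t$ determined by $(z_0,\tau)$, integration by parts gives

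$$\mathbb E\,u_t^\top O_tv_t=\mathbb E\Bigl\langle\rho^tu_0+\sum_lS_l^{(t)},\,O_tv_t\Bigr\rangle.$$

By Cauchy–Schwarz and (B.1),

$$(\mathbb ED_t)^2\le\lambda^t+\sum_lI_l(t). \tag{B.2}$$

The next lemma is the main step. Let $(\mathcal A_jp)(t)=\sum_{s\in\mathcal T_j}\lambda^{|t-s|}p(s)$.

**Lemma 2 (Information carried by one agent).** *For each agent $j$, there is a function $p:\{1,\dots,K\}\to[0,\infty)$ such that*

$$I_j\le\gamma\mathcal A_jp+\varepsilon_K,\qquad p(t)\le C\lambda^t+\sum_{l\ne j}I_l(t)+\gamma(\mathcal A_jp)(t)+\varepsilon_K, \tag{B.3}$$

*where $\varepsilon_K=CK^C\delta$.*

*Proof.* We omit $j$ from $G_{j,s}$, $Z_{j,s}$, and $Y_{j,s}$.

*Step 1: A weak additional observation.* Let $\xi=\sqrt{\delta'}z+\nu$, where $\nu$ is independent standard Gaussian noise. Let $\mathcal F$ be generated by $(z_0,G_j,\tau,\xi)$, and let $\mathcal G$ be generated by $(z_0,z,\tau,\xi)$. We use the standard Gaussian-channel identity (Payaró & Palomar, 2009; Eldan, 2020)

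$$\frac{d}{d\delta'}\,\mathbb E\operatorname{tr}\operatorname{Cov}(z\mid\mathcal F)=-\mathbb E\|\operatorname{Cov}(z\mid\mathcal F)\|_{\rm F}^2.$$

The expected trace lies in $[0,K(m+n)]$. We can therefore choose $\delta'\in(0,\delta]$ with

$$\mathbb E\|\operatorname{Cov}(z\mid\mathcal F)\|_{\rm F}^2\le K(m+n)/\delta. \tag{B.4}$$

Put $\hat u_s=\mathbb E[u_s\mid\mathcal F]$, $\hat v_s=\mathbb E[v_s\mid\mathcal F]$, and $\zeta_s=v_s-\hat v_s$.

*Step 2: Use of the communication bound.* Let

$$F_s=\nabla_{G_s}\log f_j=\sqrt{\tfrac{1-\eta}{\eta}}\;\mathbb E[W_{j,s}\mid z_0,G_j,\tau].$$

The squared norm of the mean of a distribution is at most twice its relative entropy from the standard Gaussian. The mutual information between $W_j$ and $(z_0,G_j,\tau)$ is at most $NKB$. Hence $\mathbb E\|F_s\|_{\rm F}^2=\mathcal O_K(B)$. For a large constant $C_2$,

$$\|F_s^\top F_s\|_{\rm F}^2\le C_2n\|F_s\|_{\rm F}^2+n\|F_s\|_{\rm op}^2\bigl(\|F_s\|_{\rm op}^2-C_2n\bigr)_+.$$

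The last term is convex in $F_s$. Jensen's inequality and the Gaussian tail of $\|W_{j,s}\|_{\rm op}$ bound its expectation by a constant. Using (B.4) and Cauchy–Schwarz,

$$\|\theta F_s\zeta_s\|_2^2=\theta^2\,\mathbb E\langle F_s^\top F_s,\operatorname{Cov}(v_s\mid\mathcal F)\rangle=\mathcal O_K\bigl(\sqrt{(B+1)/\delta}\bigr)=\mathcal O_K(n\delta^2). \tag{B.5}$$

*Step 3: Splitting the score.* For $s\in\mathcal T_j$, define

$$h_s=\theta^2\,\mathbb E[u_s\langle v_s,\zeta_s\rangle\mid\mathcal F],\qquad q_s=\theta^2\langle v_s,\hat v_s\rangle,$$

$$P_s=\theta G_s\hat v_s-h_s-q_su_s,\qquad R_s=\theta Z_s\zeta_s+h_s.$$

Set these variables to zero for other $s$. Then $Y_s=P_s+R_s$. Substituting $Z_s=G_s-\theta u_sv_s^\top$ shows that

$$\mathbb E[R_s\mid\mathcal F]=0. \tag{B.6}$$

The variables $P_s$, $R_s$, $q_su_s$, and $S_{l,s}$ all have $\|\cdot\|_2$ norm $\mathcal O(\sqrt n)$.

Let $\partial_{k,ab}$ denote differentiation in entry $(a,b)$ of $G_k$, with $(z_0,z,\tau,\xi)$ fixed. The factor $f_j$ cancels from the posterior given $\mathcal F$, so

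$$\partial_{k,ab}\hat v_s=\theta\,\mathbb E[\zeta_s\,u_{k,a}v_{k,b}\mid\mathcal F]. \tag{B.7}$$

Given $\mathcal G$, the gradient of the log density of $G_j$ in $G_k$ is $-Z_k+F_k$. By (B.7), $\theta\sum_b\partial_{k,ab}\zeta_{k,b}=-h_{k,a}$. For a vector $\psi$ that is a smooth function of $G_j$ given $\mathcal G$, integration by parts therefore yields

$$\mathbb E\langle\psi,R_k\rangle=\theta\,\mathbb E\langle\psi,F_k\zeta_k\rangle+\theta\,\mathbb E\sum_{a,b}\zeta_{k,b}\,\partial_{k,ab}\psi_a. \tag{B.8}$$

For $\mathcal G$-measurable $\psi$, the last term vanishes. Thus (B.5) gives

$$\|\mathbb E[R_k\mid\mathcal G]\|_2=\mathcal O_K(\sqrt n\,\delta). \tag{B.9}$$

Next take $\psi=q_su_s$. Let primes denote a conditionally independent copy of $z$ given $\mathcal F$. By (B.7), the last term of (B.8) equals

$$\theta^4\,\mathbb E\bigl[\langle v_s,\zeta_s'\rangle\langle u_s,u_k'\rangle\langle\zeta_k,v_k'\rangle\bigr].$$

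By (B.4),

$$\mathbb E\langle v_s,\zeta_s'\rangle^2=\mathbb E\,v_s^\top\operatorname{Cov}(v_s\mid\mathcal F)v_s=\mathcal O_K\bigl(n\sqrt{n/\delta}\bigr).$$

The product of the other two inner products has $\|\cdot\|_2$ norm $\mathcal O(n^2)$. The term is therefore $\mathcal O_K(n(n\delta)^{-1/4})$, which is $\mathcal O_K(n\delta)$ because $1/n\le\delta^5$. The first term of (B.8) has the same bound by (B.5). Finally, $P_s+q_su_s$ is $\mathcal F$-measurable and hence orthogonal to $R_k$ by (B.6). We conclude that

$$\mathbb E\langle P_s,R_k\rangle=\mathcal O_K(n\delta)\quad\text{for all }s,k. \tag{B.10}$$

*Step 4: The norm of the informative part.* Put $E_s=\sum_{l\ne j}S_{l,s}+\sqrt{\delta'}\nu_s^u$, where $\nu_s^u$ is the block of $\nu$ added to $u_s$. This vector is $\mathcal G$-measurable. The derivative of the log density of $z$ given $\mathcal F$, in the direction $\sum_s\Sigma_{ts}\nabla_{u_s}$, is

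$$X=-u_t+\rho^tu_0+E^{(t)}+P^{(t)}+R^{(t)}.$$

With $\mathcal F$ and the path $v$ fixed, $P_s$ is an affine function of $u_s$ with linear part $-q_sI$, and it does not depend on the other $u_k$. Integration by parts in $u$ gives

$$\mathbb E[X\mid\mathcal F]=0,\qquad \mathbb E\langle X,P^{(t)}\rangle=m\,\Lambda(t),\qquad \Lambda(t):=\theta^2\sum_{s\in\mathcal T_j}\Sigma_{ts}^2\,\mathbb E|\hat v_s|^2. \tag{B.11}$$

Each of $u_t$, $u_0$, and $E^{(t)}$ is $\mathcal G$-measurable. Each is also orthogonal in expectation to $Y^{(t)}$, by independence and (B.1). Since $P^{(t)}=Y^{(t)}-R^{(t)}$, (B.9) shows that their expected inner products with $P^{(t)}$ are $\mathcal O_K(n\delta)$. Together with (B.10) and (B.11), this gives

$$\|P^{(t)}\|_2^2=m\Lambda(t)+\mathcal O_K(n\delta). \tag{B.12}$$

*Step 5: The two inequalities.* We have $S_j^{(t)}=\mathbb E[P^{(t)}+R^{(t)}\mid\mathcal G]$. By (B.9) and (B.12),

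$$I_j^u(t)\le\Lambda(t)+\mathcal O_K(\delta).$$

By (B.6) and (B.11), $\hat u_t=\mathbb E[\rho^tu_0+E^{(t)}+P^{(t)}\mid\mathcal F]$. Jensen's inequality and the orthogonality relations above give

$$\frac{\mathbb E|\hat u_t|^2}{m}\le\lambda^t+\sum_{l\ne j}I_l^u(t)+\Lambda(t)+\mathcal O_K(\delta).$$

The same inequalities hold with $(u,m)$ and $(v,n)$ exchanged. Multiply the inequalities for $u$ by $\sqrt{m/n}$ and add those for $v$. Since $\theta^2\sqrt{mn}=\gamma$, we obtain (B.3) with

$$p(t)=\sqrt{\frac mn}\,\frac{\mathbb E|\hat u_t|^2}{m}+\frac{\mathbb E|\hat v_t|^2}{n}.\qquad ∎$$

**The recursion across periods.** Take the agents to be the workers, with $\mathcal T_j=\{1,\dots,K\}$ and $K=JT$. Choose $w\in(\lambda,1)$ with $\gamma\phi(w)<1$. Then

$$\beta:=\gamma A(w)<1,\qquad \kappa:=\frac{(N-1)\beta}{1-\beta}<w^{-T}. \tag{B.13}$$

For the norm $\|p\|_w=\max_t|p(t)|w^{-t}$, we have $\|\gamma\mathcal A_jp\|_w\le\beta\|p\|_w$. If $J\le c\log(1/\varepsilon)$ with $c$ small, then $\varepsilon_K\le w^K$, so the error in (B.3) has norm at most one.

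Let $I_j^i$ be the information of worker $j$ in the transcript of the first $i$ periods, so that $I_j^0=0$. Apply Lemma 2 to the transcript consisting of the first $i-1$ periods and only worker $j$'s messages from period $i$. This is a valid transcript because there is no feedback within a period. Its function $g_j$ is the same as after $i$ periods. For $l\ne j$, its function $g_l$ is the same as after $i-1$ periods. Therefore

$$(1-\beta)\|p\|_w\le C+\sum_{l\ne j}\|I_l^{i-1}\|_w,\qquad \|I_j^i\|_w\le\beta\|p\|_w+1.$$

It follows that $\max_j\|I_j^i\|_w\le\kappa\max_j\|I_j^{i-1}\|_w+C$. For $K-T<t\le K$, (B.2) and (B.13) now give

$$(\mathbb ED_t)^2\le\lambda^t+CJ\max\{1,\kappa\}^Jw^{JT}\le Ce^{-cJ}. \tag{B.14}$$

**Arbitrary times.** Given $t$, set

$$J=\min\{\lceil t/T\rceil,\lfloor c\log(1/\varepsilon)\rfloor\},\qquad t_0=(\lceil t/T\rceil-J)T.$$

Reveal all factors and gradients up to $t_0$ to every party. By the Markov property, this history is independent of the future given $(u_{t_0},v_{t_0})$. It can thus be simulated from that pair and public randomness. By stationarity, the next $J$ periods form a protocol covered by (B.14). Hence

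$$\mathbb ED_t\le C\exp\bigl(-c\min\{t,\log(1/\varepsilon)\}\bigr),$$

which implies (4). ∎

## C Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** (a) Monotonicity follows from $w\le1$. The lower bound follows from $A(w)\ge A(1)$ and $w>\lambda$. For the upper bounds, take $w=1$ and $w=\rho$, and note that

$$\frac{A(\rho)}{A(1)}=\frac{(1+\rho)^2}{1+\rho+\rho^2}\le\frac43.$$

For each $w\in(\lambda,1)$, we have $\limsup_TN_T\le A(w)/A(1)$. Letting $w\uparrow1$ gives $N_T\to1$.

(b) A protocol without feedback is a protocol with arbitrarily long period. If $\gamma<1/A(1)$, then (a) gives $\gamma<\gamma_T$ for large $T$, and Theorem 2 applies. If $\gamma>1/A(1)$, apply Theorem 1 with one worker. That worker can compute every broadcast itself.

(c) The condition $\gamma>\gamma_T$ says that

$$(N-1)w^T>\frac1{\gamma A(w)}-1\quad\text{for all }w\in(\lambda,1].$$

The right side is nonpositive for $w\le w_0$, and is positive and bounded for $w>w_0$. If $T\le(1-\epsilon)\log N/\log(1/w_0)$, then $(N-1)w_0^T\to\infty$, so the condition holds for large $N$. If $T\ge(1+\epsilon)\log N/\log(1/w_0)$, it fails at a fixed $w$ slightly larger than $w_0$.

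(d) Substitute $w=\lambda^s$. The ratio $A(\lambda^s)/A(1)$ is increasing in $s$ and converges to $(1-s^2)^{-1}$ locally uniformly on $[0,1)$. Since $N_T\le N$, the minimizers stay away from $s=1$. The minima therefore converge. ∎

**Proof of Proposition 1.** Observe that $1/\gamma_{\rm f}=1+N\sum_{k\ge1}\lambda^k$.

Suppose $\gamma>\gamma_{\rm f}$. Use words that start at $(1,1)$, have nondecreasing times, and change the worker only when the time increases. Letter $(j,t)$ can then be processed at iteration $t$, so no gradient is stored. A step of length zero has squared weight $\gamma$. Steps of length $k\ge1$ have total squared weight $N\gamma\lambda^k$. These weights sum to $\gamma/\gamma_{\rm f}$.

Normalize them to a probability law. With probability at least $1/2$, a word of length $\ell$ ends by time $C\ell$. For some final time $K$, the words ending at $K$ therefore satisfy

$$\Gamma^2\ge c\,(\gamma/\gamma_{\rm f})^{\ell-1}/\ell.$$

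This exceeds $36$ for a large even $\ell$, and the rest of Appendix A applies unchanged.

Now suppose $\gamma<\gamma_{\rm f}$. In Appendix B, take one agent for each pair $(j,i)$, holding only $G_{j,i}$. Apply Lemma 2 to all messages before iteration $i$ together with this agent's message. Agents that have not spoken have zero information. Let $p_i$ be the largest of the resulting values $p(i)$ over $j$. Then

$$I_{(j,i)}(t)\le\gamma\lambda^{|t-i|}p_i+\varepsilon_K,$$

$$p_i\le C\lambda^i+\gamma p_i+N\gamma\sum_{k<i}\lambda^{i-k}p_k+(NK+1)\varepsilon_K.$$

Choose $w\in(\lambda,1)$ with $\gamma\bigl(1+N\sum_{k\ge1}(\lambda/w)^k\bigr)<1$. For $K\le c\log(1/\varepsilon)$, these inequalities give $p_i\le Cw^i$, and hence $\sum_{j,i}I_{(j,i)}(K)\le Cw^K$. Inequality (B.2) and the reduction for arbitrary times prove (4).

Finally,

$$\frac{\gamma_{\rm f}}{\gamma_1}=\frac{(1+\lambda)N_1}{1+(N-1)\lambda}.$$

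The last two assertions follow from $1+(N-1)\lambda\le N_1\le N$. ∎
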